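# When are Forests Robust?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee and Chaudhuri (2020) proved that on $r$-separated data, nearest neighbors and rapidly decaying kernels become robust at every radius below $r$. They also gave a histogram that does not. We ask how far their positive result extends to decision trees and random forests. We allow any rule for choosing splits, provided that each leaf votes with the training points it contains.

For axis-parallel splits it does not extend. In every $\ell_p$ norm and every large dimension $d$, the best radius a forest can guarantee lies between $r/d$ and $16r/d$. Oblique splits behave differently: we construct a forest whose Euclidean radius is a constant fraction of $r$ in all dimensions. This requires depth greater than $2^d$, and oblique trees of polynomial depth improve on $r/d$ by a factor of at most $O(\sqrt{\log d})$.

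## 1 Introduction

When two classes are more than $2r$ apart, some classifier resists every perturbation of size $r$. A learning method need not find it. Bhattacharjee and Chaudhuri (2020) call a method *$r$-consistent* if it approaches this ideal as the sample grows. They give a sufficient condition in the style of Stone's theorem and verify it for nearest neighbors and kernels. They also show that a histogram can fail, and suggest that the training algorithm is the main cause of non-robustness in non-parametric classification.

Their histogram fails because it gives a default label to an empty cell. Standard decision trees have no empty cells, and forests smooth their boundaries by averaging many trees. Can better training make a forest $r$-consistent?

We show that for axis-parallel forests it cannot. Our lower bound holds for any number of trees, of any depth and with any weights, even if the splits are chosen with full knowledge of the distribution. Every such forest loses a factor of order $d$ in the radius, and a randomly shifted grid shows that this order is exact.

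Is the loss caused by the directions of the splits, or by recursive splitting itself? We next allow arbitrary hyperplanes. At polynomial depth almost the same loss remains. At unrestricted depth, the dependence on the dimension disappears in Euclidean space. This may be unexpected, since a random partition that ignores the data must lose a factor of $\sqrt d$.

The table summarizes the results, with $d$ large in the second and third rows.

| Class of methods | Best radius guaranteed on $r$-separated data |
|---|---|
| One axis-parallel tree in the plane | $0$ |
| Axis-parallel forests, any $\ell_p$ | between $r/d$ and $16r/d$ |
| Oblique forests of depth $h\le 2^d$, $\ell_2$ | $O\big(r\sqrt{\log(2+h/d)}/d\big)$ |
| Oblique forests, $\ell_2$ | $\Theta(r)$ |

### 1.1 Related Work

For general non-parametric methods, Yang et al. (2020) introduce Adversarial Pruning, and Bhattacharjee and Chaudhuri (2020, 2021) prove robust consistency for nearest neighbors and kernels. Zhang et al. (2026) obtain minimax rates under smoothness assumptions, without restricting the form of the classifier. Pruning leaves an $r$-separated sample unchanged, so it does not avoid our lower bounds.

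For trees, attacks and defenses are given by Kantchelian et al. (2016), Chen et al. (2019) and Andriushchenko and Hein (2019). Moshkovitz et al. (2021) show that separated data can require exponentially large trees. Our axis-parallel bounds hold at every size. The view of forests as weighted neighbor rules is due to Lin and Jeon (2006).

Explainable clustering studies one axis-parallel tree with one leaf per cluster (Dasgupta et al., 2020; Laber and Murtinho, 2021; Esfandiari et al., 2022). We borrow its idea of placing satellites beside well-spread centers, and Example 1 adapts the $k$-center instance of Laber and Murtinho. In our problem there are only two labels, the number of leaves is unrestricted, and trees may correct each other.

For random partitions of Euclidean space, Charikar et al. (1998) identify $\sqrt d$ as the optimal loss. Known guarantees for searching a single leaf of a partition tree depend on the structure of the data (Dasgupta and Sinha, 2015; Bazzani and Dasgupta, 2026). The first stage of our oblique construction combines the cap rounding of Karger et al. (1998) with correlated sampling as in Kleinberg and Tardos (2002). To our knowledge, the dimension-free guarantee obtained from its second stage is new.

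## 2 Preliminaries

### 2.1 Setting

Instances lie in $\mathbb R^d$ with an $\ell_p$ norm, labels are $\pm1$, and all distributions have bounded support. The sample is $S\sim\mathcal D^n$. "With high probability" means with probability tending to one as $n\to\infty$. We write $[m]=\{1,\dots,m\}$.

**Definition 1.** (Astuteness) A classifier $f$ is **astute** at $(x,y)$ with radius $\rho$ if it equals $y$ on the closed ball $B(x,\rho)$. The probability of this under $\mathcal D$ is $A_\rho(f,\mathcal D)$.

**Definition 2.** ($r$-separation) $\mathcal D$ is **$r$-separated** if its two classes are carried by sets $T^+,T^-$ with $\|x-x'\|>2r$ for all $x\in T^+$ and $x'\in T^-$.

### 2.2 Notions of Consistency

On an $r$-separated distribution, a method $M$ is $r$-consistent exactly when $A_\rho(M(S),\mathcal D)\to1$ in probability for every $\rho<r$. We measure how close a class of methods comes to this.

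**Definition 3.** (Robustness ratio) The **robustness ratio** of a class of methods is the supremum of those $\kappa\in[0,1]$ with the following property. For every $r>0$, some method $M$ in the class has $A_{\kappa r}(M(S),\mathcal D)\to1$ in probability on every $r$-separated $\mathcal D$.

Nearest neighbors have ratio $1$ (Bhattacharjee and Chaudhuri, 2020). A class with a smaller ratio contains no family of methods that is $r$-consistent for all $r$.

### 2.3 Trees and Forests

**Definition 4.** (Tree) A **tree** splits $\mathbb R^d$ recursively by finitely many open or closed halfspaces. It is **axis-parallel** if each split thresholds one coordinate, and **oblique** if the halfspaces are unrestricted. It is **grown on $S$** if every leaf contains a training point. Its **vote** at $x$ is the mean of the training labels in the leaf of $x$, or the sign of that mean. It is **fully grown** if no leaf contains both labels.

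**Definition 5.** (Forest) A **forest** on $S$ is a probability distribution over trees grown on $S$. It predicts $+1$ where the expected vote is positive and $-1$ elsewhere. A forest method is any rule that assigns a forest to each sample.

If the trees ignore the labels and vote by the mean, the forest is a weight function in the sense of Bhattacharjee and Chaudhuri. Our upper bounds have this form. Our lower bounds also allow the splits to depend on the labels.

A tree with empty leaves can be **trimmed**: whenever one child of a node has no training point, replace the node by its other child. Each nonempty leaf keeps the same training points, and its cell can only grow.

## 3 Warm Up: Small Dimensions

Splitting a point from its perturbation is harmless if the perturbation lands in another leaf with the same label. We first show how to rule this out.

**Definition 6.** (Sheltering) An **$(R,\rho)$-configuration** is a finite family of at least two pairs $(x_i,x_i')_{i\in I}$ with $\|x_i-x_j\|\ge R$ for $i\neq j$ and $\|x_i'-x_i\|\le\rho\le R/2$. A tree **shelters** $i$ if some leaf contains $x_i$ and $x_i'$ but no $x_j$ with $j\ne i$.

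Given a configuration and $W>0$, define $\mathcal D_W$ by normalizing the following masses. Each $x_j$ is positive, with mass $1$. For each $j$, each $i\ne j$ and each $z\in\{x_i,x_i'\}$, put negative mass $W$ on the point of the segment $[x_j,z]$ at distance $R/2$ from $x_j$. We call these points the *guards* of $x_j$. Masses add when points coincide.

**Lemma 7.** *$\mathcal D_W$ is $r$-separated for every $r<R/4$. With high probability, the following hold for all trees and forests on $S\sim\mathcal D_W^n$.*

1. *If a tree does not shelter $i$, its vote at $x_i'$ is at most $-1+2/W$ when $W>2$. For a fully grown tree this vote is $-1$, for any $W>0$.*
2. *Suppose each tree of a forest shelters at most $\beta|I|$ indices. If $W>2$, the forest is astute with radius $\rho$ on at most a $2\beta\frac{W-1}{W-2}$ fraction of the positive class. If its trees are fully grown, the fraction is at most $2\beta$, for any $W>0$.*

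The next example shows that avoiding empty cells does not rescue a single tree.

**Example 1.** Fix $K\ge5$. For $0\le i,j<K$, let $x_{ij}=(iK+j,\;jK+i)$ and $x'_{ij}=x_{ij}+(1,1)$. This is a $(K-1,2)$-configuration in every $\ell_p$ norm. Each coordinate of the $x_{ij}$ takes every value $0,\dots,K^2-1$.

If an axis-parallel tree keeps all the $x_{ij}$ together, it shelters nothing. Otherwise, its first split among them passes between values $u$ and $u+1$ of some coordinate. The point with value $u$ is then not sheltered.

Apply Lemma 7 with $W=3$ and $r=(K-1)/5$. Every tree fails to be astute at some positive point with radius $10r/(K-1)$. Since $K$ is arbitrary, single axis-parallel trees have ratio $0$ in the plane.

Voting removes this failure, but it does not give $r$-consistency.

**Example 2.** In Euclidean $\mathbb R^9$, put positive mass $1$ at the origin. Put negative mass $100$ at $0.9r\,\mathbf 1_A$ for every five-element set $A\subset[9]$, and normalize. The distribution is $r$-separated, since $0.9\sqrt5>2$.

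A box containing the origin and five of the points $0.9r\,e_k$ contains a negative point. So, with high probability, every axis-parallel tree votes at most $-0.9$ at five or more of these nine points. Its average vote over the nine is at most $(4-4.5)/9<0$, and the same then holds for every forest. No axis-parallel forest is astute at the origin with radius $0.9r$.

## 4 Axis-Parallel Forests

Example 2 uses only the shape of one leaf. Such an argument says nothing in $\ell_\infty$, where balls are boxes. Our main lower bound uses the recursive structure and treats all norms alike.

**Theorem 8.** *For every $c>0$ there is $d_0$ such that the following hold for all $d\ge d_0$, $p\in[1,\infty]$ and $r>0$.*

1. *There is a finitely supported $r$-separated distribution on which, with high probability, every axis-parallel forest is astute with radius $cr/d$ on at most a $2e^{-c/22}$ fraction of the positive class.*
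2. *There is such a distribution on which, with high probability, every forest of fully grown axis-parallel trees has $A_{cr/d}\le3e^{-c/22}$.*

The positive points form a random code in a grid. A cell holding exponentially many codewords has too little freedom to steer its splits around them. By the time a cell holds few codewords, it is so narrow that a diagonal step usually leaves it. The same diagonal perturbation is used at every point and against every forest.

In part 1 the positive class has very small mass. In $\ell_\infty$, a different choice of guards gives a constant loss against all forests.

**Theorem 9.** *There is an absolute constant $C$ such that, for all large $d$ and all $r>0$, some distribution that is $r$-separated in $\ell_\infty^d$ has the following property. With high probability, every axis-parallel forest has $A_{Cr/d}\le0.95$.*

The order $r/d$ is attainable.

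**Theorem 10.** *For every $d$, $p$ and $r$, there is an axis-parallel forest method with $A_\rho\to1$ in probability for every $\rho<r/d$ and every $r$-separated distribution.*

Since $2e^{-16/22}<1$, we obtain the following.

**Corollary 11.** *For all large $d$ and all $p\in[1,\infty]$, the robustness ratio of axis-parallel forests lies in $[1/d,\,16/d]$.*

**Remarks:**

1. The lower bounds hold for all forests on the same event. Knowing $\mathcal D$ or the attack does not help.
2. They also apply to the bootstrap forests of Breiman (2001). The proofs need only approximately correct frequencies on a finite support. All but a vanishing fraction of resamples have these, and the inequalities leave slack.
3. They do not cover boosting with reweighted examples or real-valued leaf scores. Nor do they cover training on added perturbed points, which permits leaves with no original training point.

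## 5 Oblique Forests

We now allow arbitrary halfspaces and use the Euclidean norm.

### 5.1 A Dimension-Free Construction

The construction rests on a geometric statement that involves no labels.

**Theorem 12.** *There is an absolute constant $C$ with the following property. For every finite nonempty $P\subset\mathbb R^d$, every $\rho>0$ and every $L\ge10$, there is a random oblique tree with exactly one point of $P$ in each leaf such that, for every $q$ within distance $\rho$ of $P$,*
$$\Pr\big[\text{the point in the leaf of }q\text{ is within }5L^{5/2}\rho\text{ of }q\big]\ge1-C/L.$$

The tree has two stages. The first produces cells with centers, arranged so that the center of a query's cell is a Gaussian perturbation of the query. These cells may still contain exponentially many points. The second stage peels the points off one at a time, starting with the farthest from the center. A query may be separated from its nearest point during peeling. We show that another nearby point then usually receives it.

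**Corollary 13.** *There is an absolute constant $\kappa_0>0$ such that oblique forests have robustness ratio at least $\kappa_0$ in $\ell_2^d$ for every $d$. This is attained by a weight function made of fully grown trees.*

**Remark:** The forests in Theorem 10 and Corollary 13 can be taken finite. For fixed $S$, any $k$ trees grown on $S$ divide $\mathbb R^d$ into a number of regions polynomial in $k$. By the Vapnik–Chervonenkis theorem, enough independent trees approximate the expected vote uniformly in the query.

### 5.2 The Depth Required

The trees of Theorem 12 can be extremely deep. This is necessary.

**Theorem 14.** *For every $\epsilon\in(0,1)$ there are $C_\epsilon$ and $d_0$ such that the following holds for $d\ge d_0$, $1\le h\le2^d$ and $r>0$. There is an $r$-separated distribution in $\ell_2^d$, with at most $2d^{2d}$ support points, on which with high probability every oblique forest of depth at most $h$ is astute with radius*
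$$C_\epsilon\,\frac{r\sqrt{\log(2+h/d)}}{d}$$
*on at most an $\epsilon$ fraction of the positive class.*

Balanced splits of depth $O(d\log d)$ classify this distribution perfectly, so the obstacle concerns robustness alone. Even depth $2^d$ gives radius only $O(r/\sqrt d)$.

## 6 Conclusion

The $r$-consistency of nearest neighbors and kernels does not extend to axis-parallel forests, however their splits are trained. They lose a factor $\Theta(d)$ in the radius. Oblique forests lose only a constant factor in Euclidean space, but they need exponential depth to do so.

We have not determined whether oblique forests can be exactly $r$-consistent. We also do not know whether the constant loss of Theorem 9 holds at radius $O(r/d)$ for finite $p$ when the trees are not fully grown.

## A Proofs for Axis-Parallel Forests

All statements are invariant under scaling, so each lower bound need only be proved for one value of $r$.

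**Proof (Lemma 7).** The guards exist because $\|z-x_j\|\ge R-\rho\ge R/2$. By the triangle inequality, each guard is at distance at least $R/2>2r$ from every positive point.

Suppose $i$ is not sheltered, and let $B$ be the leaf of $x_i'$. If $B$ contains no positive point, its vote is $-1$. Otherwise consider any $x_j\in B$. If $j\ne i$, then $B$ contains the segment $[x_j,x_i']$. If $j=i$, then $B$ contains $[x_i,x_l]$ for some $l\neq i$. In both cases $B$ contains a guard of $x_j$.

Hence $B$ has at least $W$ times as much negative mass as positive mass. Its mean label under $\mathcal D_W$ is at most $-1+2/(W+1)$. The support is finite, so with high probability every support point is sampled and all subsets of the support have empirical mean label close to the true one. This proves part 1.

For part 2, let $c_i$ be the probability that a tree of the forest shelters $i$. The $c_i$ average to at most $\beta$. The expected vote at $x_i'$ is at most $c_i-(1-c_i)(1-2/W)$, which is positive only if $c_i>\frac{W-2}{2(W-1)}$. For fully grown trees the condition is $c_i>1/2$. Apply Markov's inequality. ∎

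The next lemma bounds sheltering for all trees at once. It stops each tree early and then counts partitions, as in Lugosi and Nobel (1996).

Fix a random pair $(X,X')$ of points of $\mathbb R^d$ and a number $V\in(0,1)$. A node is *light* if its cell contains $X$ with probability at most $V$, and *heavy* otherwise. A *first light cell* is the cell of a light node with no light ancestor. Let $E_T$ be the set of pairs whose two points lie in the same first light cell of $T$.

**Lemma 15.** *Draw $N\ge2/V$ independent copies $(x_i,x_i')$ of $(X,X')$, and let $h\ge1$. There is a random variable $\xi\geq0$ with*
$$\mathbb E\,\xi=O\Big(\sqrt{\frac{hd\log N}{VN}}\Big)$$
*such that, in every subfamily of the pairs, every tree $T$ of depth at most $h$ shelters at most $(\Pr[E_T]+\xi)N$ indices.*

**Proof.** There are at most $1/V$ heavy leaves, and each shelters at most one index. A pair in a light leaf belongs to $E_T$. It therefore suffices to bound the empirical frequency of $E_T$.

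Truncate $T$ at its first light cells. Each level has at most $1/V$ heavy nodes, so at most $M=\lfloor h/V\rfloor$ internal nodes remain. There are at most $3^{2M+1}$ shapes for such a tree, with its leaves marked light or heavy. Halfspaces divide $2N$ points in at most $(2N+1)^{d+1}$ ways. Hence the sets $E_T$ induce at most
$$\Gamma=3^{2M+1}(2N+1)^{(d+1)M}$$
patterns on any $N$ pairs.

By the Vapnik–Chervonenkis inequality, the largest deviation between empirical and true probabilities has expectation $O(\sqrt{\log(2\Gamma)/N})$ (Devroye and Lugosi, 2001, Chapter 3). Let $\xi$ be this deviation plus $1/(VN)$. ∎

For the next lemma, fix $\lambda>0$ and an integer $K>1/\lambda$. Set
$$m=Kd,\qquad s=d/\lambda,\qquad V=(s/m)^d,\qquad N=\lceil1.001^d/V\rceil .$$

**Lemma 16.** *For each $d$, let "close" be a symmetric relation on $[m]^d$ under which every point is close to itself. Suppose two independent uniform points are close with probability $o(1/N)$ as $d\to\infty$. Then there are $(1-o(1))N$ points $x_i\in[m]^d$, no two of them close, such that with $x_i'=x_i+\mathbf 1$ every axis-parallel tree shelters at most an $e^{-\lambda}+1/K+o(1)$ fraction of the indices.*

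**Proof.** Let $X$ be uniform on $[m]^d$ and let $X'=X+\mathbf 1$. Sheltering depends only on how a tree partitions $[m+1]^d$, so we may trim the tree with respect to that grid. Every remaining split shortens a side of a grid box. The depth is therefore at most $dm$.

Consider a first light cell that meets $[m]^d$ in a box $B$ with $s_k\geq1$ points along side $k$. Then $\prod_k s_k\le s^d$. The fraction of points $x\in B$ with $x+\mathbf 1\in B$ is
$$\prod_k\Big(1-\frac1{s_k}\Big)\le\exp\Big(-\sum_k\frac1{s_k}\Big)\le e^{-d/s}=e^{-\lambda},$$
by the arithmetic–geometric mean inequality. Also $\Pr[X'\notin[m]^d]\le d/m=1/K$. Thus $\Pr[E_T]\le e^{-\lambda}+1/K$.

Apply Lemma 15 with $h=dm$. Since $\log N=O(d)$ and $VN\ge1.001^d$, we have $\mathbb E\xi\to0$. Delete every $x_i$ that is close to another. The expected fraction deleted tends to zero. By Markov's inequality, some outcome makes both this fraction and $\xi$ be $o(1)$. ∎

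**Proof (Theorem 8).** Take $\lambda=c/21.9$, and take $K>1/\lambda$ so large that $e^{-\lambda}+1/K<e^{-c/22}$. Let $t=4.01\,d/c$. Call two points close if their $\ell_1$ distance is less than $td$.

The unit cubes around the integer points of an $\ell_1$ ball of radius $td$ lie in the ball of radius $td+d/2$. So there are at most $(2td+d)^d/d!\le(e(2t+1))^d$ such points. Therefore
$$N\Pr[\text{close}]\le2\Big(\frac{1.001\,e\,(2t+1)}{s}\Big)^d .$$
The base tends to $1.001\cdot8.02\,e/21.9<1$, so Lemma 16 applies. For large $d$, every tree shelters at most a $\beta$ fraction of the indices, for a constant $\beta<e^{-c/22}$.

By Hölder's inequality, these pairs form an $(R,\rho)$-configuration in $\ell_p$ with $R=td^{1/p}$ and $\rho=d^{1/p}$. Put $r=d^{1+1/p}/c$. Then $r<R/4$ and $\rho=cr/d$.

Part 1 follows from Lemma 7 with $W$ large. For part 2, choose $W$ so that the negative class has total mass $e^{-c/22}$, and use the fully grown case of Lemma 7. ∎

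**Proof (Theorem 9).** Take $\lambda=4$ and $K=100$, so that $N\le401^d$. Let $t=4\cdot10^{-6}d$. Call two points close if they differ by less than $t$ in more than $d/2$ coordinates.

For large $d$, a given coordinate has this property with probability at most $(2t+1)/m\le10^{-7}$. Thus $N\Pr[\text{close}]\le(802\cdot10^{-3.5})^d\to0$. Lemma 16 gives points for which every tree shelters at most a $0.03$ fraction of the indices.

Give each $x_j$ positive mass $1$, give each of the $2d$ points $x_j\pm(t/2)e_k$ negative mass $8/d$, and normalize. The positive class has probability $1/17$. Distinct $x_j$ are at $\ell_\infty$ distance at least $t$, so the distribution is $r$-separated for $r=t/5$.

Suppose $i$ is not sheltered and the leaf of $x_i'$ contains $x_j$. As in Lemma 7, the leaf also contains $x_l$ or $x_l'$ for some $l\ne j$. That point differs from $x_j$ by at least $t-1\ge t/2$ in at least $d/2$ coordinates. The leaf is a box, so it contains at least $d/2$ of the negative points attached to $x_j$. Their total mass is at least $4$.

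The leaf thus has mean label at most $-3/5$. With high probability, every such leaf votes at most $-1/2$. A forest can then be positive at $x_i'$ only if it shelters $i$ with probability greater than $1/3$. This holds for at most a $0.09$ fraction of the indices. Its astuteness at radius $1=5r/t=O(r/d)$ is therefore at most $1-0.91/17<0.95$. ∎

Both upper bounds use the following observation.

**Lemma 17.** *Let $0<\rho_0\le2r$. Suppose that on every $r$-separated sample, a method predicts the label of each training point throughout the open ball of radius $\rho_0$ around it. Then $A_\rho\to1$ in probability for every $\rho<\rho_0$ and every $r$-separated distribution.*

**Proof.** Partition the support into finitely many sets of diameter less than $\rho_0-\rho$. With high probability, each set of positive mass contains a training point. Almost every test point is then at distance less than $\rho_0-\rho$ from a training point. The two points share a label by separation, and the triangle inequality gives astuteness. ∎

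**Proof (Theorem 10).** Take a uniformly shifted grid of half-open cubes with side $a=2rd^{-1/p}$. Split along its hyperplanes until all occupied cubes are isolated, and trim. Each cube has diameter at most $2r$, so its training points share a label.

Let $x$ be a training point and let $\|q-x\|_p<r/d$. The grid separates $q$ from $x$ with probability at most
$$\frac{\|q-x\|_1}{a}\le\frac{d\,\|q-x\|_p}{2r}<\frac12 .$$
The forest therefore gives $q$ the label of $x$. Apply Lemma 17. ∎

## B Proofs for Oblique Forests

We begin with an anti-concentration bound that does not depend on the number of directions involved. Its proof uses the rotation of a Gaussian pair, familiar from the Maurey–Pisier proof of concentration.

**Lemma 18.** *Fix finitely many unit vectors $u_j$ and thresholds $\theta_j$, and let $0<\epsilon\le1/3$. Call $j$ active at $g$ if $\langle u_j,g\rangle\ge\theta_j$. Let $A$ be the set of $g$ at which some active $j$ has $|\langle u_j,g\rangle|\le\epsilon$, but no active $j$ has $\epsilon<\langle u_j,g\rangle\le3$. Then $A$ has standard Gaussian measure at most $20\epsilon$.*

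**Proof.** For $g\in A$, let $u(g)$ be the first active $u_j$ with $|\langle u_j,g\rangle|\le\epsilon$. Take independent standard Gaussian vectors $g,g'$. For an angle $\phi$, put
$$g_\phi=g\cos\phi+g'\sin\phi,\qquad g'_\phi=-g\sin\phi+g'\cos\phi .$$
These are again independent standard Gaussians. Define
$$\Phi=\{\phi\in\mathbb R/2\pi\mathbb Z:\ g_\phi\in A,\ \ 1\le\langle u(g_\phi),g'_\phi\rangle\le2\}.$$
A standard normal lies in $[1,2]$ with probability greater than $0.13$. Hence the length of $\Phi$ satisfies $\mathbb E|\Phi|\ge2\pi\cdot0.13\Pr[A]$.

Let $\phi\in\Phi$, $u=u(g_\phi)$ and $t\in[4\epsilon,\pi/2]$. Since $g_{\phi+t}=g_\phi\cos t+g'_\phi\sin t$,
$$\epsilon<-\epsilon+\sin4\epsilon\le\langle u,g_{\phi+t}\rangle\le\epsilon+2\le3 .$$
The inner product has increased, so its index is still active. Thus $g_{\phi+t}\notin A$, and $\phi+t\notin\Phi$.

It follows that $\Phi$ meets each quarter circle in a set of diameter at most $4\epsilon$. So $|\Phi|\le16\epsilon$, which gives the bound. ∎

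**Proof (Theorem 12).** Scale so that $\rho=1$. Let $\Omega$ be the closed $1$-neighborhood of $P$, and put
$$b=L^2,\qquad\sigma=L^3,\qquad\tau=2L^4,\qquad\epsilon=3/L .$$

*Carving one cell.* Given a center $o$ and a scale $\zeta$, let
$$f_x(z)=\exp\big(\langle x-o,z-o\rangle/\zeta^2\big).$$
Let $\nu$ be the measure $\mathcal N(o,\zeta^2I)(dz)\,dt$ restricted to $0<t\le\max_{x\in\Omega}f_x(z)$. It is finite because $\Omega$ is bounded. Draw independent pairs $(z,t)$ from $\nu$, normalized.

Each pair *covers* the halfspace $\{x:f_x(z)\ge t\}$. Split this halfspace off from what remains of the cell, and give the new piece the center $z$. Stop at the first pair that covers all of $\Omega$, and give that pair the whole remainder. Each draw has a fixed positive chance of doing so, so the process ends almost surely.

Fix $q\in\Omega$, and let $(z,t)$ be the first pair covering $q$. Its law is $\nu$ conditioned on $t\le f_q(z)$. Completing the square gives the following.

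> **(∗)** $z\sim\mathcal N(q,\zeta^2I)$ and $U=t/f_q(z)$ is uniform on $(0,1)$. The variables $z$, $U$ and the list of earlier draws are independent.

Two points $q,y\in\Omega$ of the cell are separated only if the first pair covering either of them covers exactly one. This has probability at most
$$\frac{\int|f_y-f_q|\,d\mathcal N(o,\zeta^2I)}{\int f_q\,d\mathcal N(o,\zeta^2I)}=\mathbb E_{z\sim\mathcal N(q,\zeta^2I)}\Big|e^{\langle y-q,\,z-o\rangle/\zeta^2}-1\Big|. \tag{1}$$

*First stage.* Let $\sigma_j=2^j\sigma$, and choose $J$ with $\sigma_J\ge\operatorname{diam}\Omega$. Carve $\mathbb R^d$ at scale $\sigma_J$, using any point of $P$ as the center. Then, for $j=J-1,\dots,0$, carve every current cell independently at scale $\sigma_j$, using its own center.

Fix the query $q\in\Omega$ and a point $y\in P$ with $\|y-q\|\le1$. At a level $j<J$, (∗) shows that the center $o$ of the cell of $q$ has law $\mathcal N(q,4\sigma_j^2I)$. Averaged over $o$, the exponent in (1) is a centered Gaussian with variance at most $5/\sigma_j^2$. At level $J$, it is a Gaussian whose mean and standard deviation are at most $1/\sigma_J$ in absolute value.

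In either case (1) is $O(1/\sigma_j)$. Summing over the levels, $q$ and $y$ end in different cells with probability $O(1/\sigma)$.

*Second stage.* Consider a first-stage cell with center $z$ and a nonempty set $Q$ of points of $P$. Order $Q$ by decreasing distance from $z$, breaking ties by a fixed rule. For $x\in Q$, define
$$\Delta_x(u)=\langle u-x,z-x\rangle=\tfrac12\big(\|u-x\|^2+\|x-z\|^2-\|u-z\|^2\big).$$
Then $\Delta_x(x)=0$, and $\Delta_x(w)>0$ for every later $w\in Q$. Let $\tau_x>0$ be the minimum of $\tau$ and these values $\Delta_x(w)$.

In order, split off the halfspace $\{u:\Delta_x(u)<\tau_x\}$ as the leaf of $x$. The last point receives the remainder. Each of these leaves contains exactly one point of $P$. Finally, trim away the empty first-stage cells. This does not change the point assigned to any query in a nonempty cell.

Say that $x$ *claims* $q$ if $\Delta_x(q)<\tau_x$. If some point of its cell claims $q$, then $q$ goes to the leaf of the first claimant.

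*Three likely events.* From now on, $z$ and $Q$ belong to the cell of $q$. By (∗), $z=q+\sigma g$ with $g$ standard Gaussian. Write
$$\ell(x)=\|x-q\|,\qquad a(x)=\frac{\langle x-q,g\rangle}{\ell(x)}\quad(x\neq q),$$
$$e(x)=\tfrac12\|x-z\|^2-\tfrac12\|q-z\|^2=\tfrac12\ell(x)^2-\sigma\langle x-q,g\rangle .$$
The order on $Q$ is by decreasing $e$, and
$$\Delta_x(u)=\tfrac12\|u-x\|^2+e(x)-e(u),\qquad\Delta_x(q)=\tfrac12\ell(x)^2+e(x). \tag{2}$$

Let $Q'=\{x\in Q:b<\ell(x)\le3b\}$. Each of the following events fails with probability $O(1/L)$.

1. $y\in Q$.
2. $|e(y)|\le b^2$.
3. If some $w\in Q'$ has $|a(w)|\le\epsilon$, then some $w^*\in Q'$ has $\epsilon<a(w^*)\le3$.

Event 1 was treated above. Event 2 follows from Markov's inequality, since $\mathbb E|e(y)|\le\frac12+\sigma$.

Event 3 needs care because $Q$ depends on $g$. Condition on all carvings above the last level. In the last carving of the cell of $q$, also condition on $U$ and on the draws before the one that first covers $q$. By (∗), $g$ is still standard Gaussian. The center $o$ and the set of points not yet split off are now fixed.

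Such a point $x$ belongs to $Q$ exactly when $f_x(z)\ge Uf_q(z)$, that is, when
$$\sigma\langle x-q,g\rangle+\langle x-q,q-o\rangle\ge\sigma^2\log U .$$
For $x\ne q$, this has the form $a(x)\ge\theta_x$ with $\theta_x$ fixed. Apply Lemma 18 to the directions $(x-q)/\ell(x)$ of those points with $b<\ell(x)\le 3b$. Event 3 fails with probability at most $20\epsilon$.

*Finding a claimant.* Assume all three events. We show that some claimant has $e\ge-9L^5$.

Let $x$ be the last point of $Q$ with $\ell(x)\le b$ and $e(x)\ge-b^2$. It exists because $y$ qualifies, and $e(x)\le e(y)\le b^2$. If $x$ claims $q$, it is the required claimant.

Suppose it does not. By (2), $\Delta_x(q)\le\frac32b^2<\tau$. So some later $w\in Q$ has $\Delta_x(w)\le\Delta_x(q)$. By (2) again,
$$\tfrac12\|w-x\|^2-e(w)\le\tfrac12b^2 .$$
Together with $e(w)\le e(x)\le b^2$, this gives $-b^2/2\le e(w)\le b^2$ and $\|w-x\|\le\sqrt3\,b$. Hence $\ell(w)\le3b$. The choice of $x$ as the last qualifying point forces $\ell(w)>b$. Thus $w\in Q'$, and
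$$|a(w)|=\frac1\sigma\Big|\frac{\ell(w)}2-\frac{e(w)}{\ell(w)}\Big|\le\frac{3b}\sigma=\epsilon .$$

Event 3 now supplies $w^*\in Q'$ with $3b/\sigma<a(w^*)\le3$. We have
$$\Delta_{w^*}(q)=\ell(w^*)\big(\ell(w^*)-\sigma a(w^*)\big)<0,$$
so $w^*$ claims $q$. Moreover $e(w^*)\ge-\sigma\ell(w^*)a(w^*)\ge-9\sigma b=-9L^5$.

In both cases, the first claimant $x^*$ satisfies $e(x^*)\ge-9L^5$. By (2),
$$\tfrac12\ell(x^*)^2<\tau-e(x^*)\le11L^5 .$$
Therefore $\ell(x^*)\le5L^{5/2}$. ∎

**Proof (Corollary 13).** Fix $L\ge\max(10,3C)$, and let $\rho_0=2r/(1+5L^{5/2})$. Apply Theorem 12 to the distinct training instances with $\rho=\rho_0$. The resulting trees ignore the labels and are fully grown.

Let $q$ be within $\rho_0$ of a training point $x$. With probability at least $2/3$, the point in the leaf of $q$ is within $2r$ of $x$, and so has the label of $x$. Lemma 17 gives the result with $\kappa_0=\rho_0/r$. ∎

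The last proof uses two facts about a convex polytope $K\subset\mathbb R^d$ of positive volume with $\varphi$ facets. First, by Ball, Böröczky and Naor (2025, Theorem 1), there is an absolute constant $c_0>0$ with
$$\frac{\operatorname{area}(\partial K)}{\operatorname{vol}(K)}\ge\frac{c_0\,d}{\operatorname{vol}(K)^{1/d}\sqrt{1+\log(\varphi/d)}}. \tag{3}$$

Second, let $n_F$ be the unit normal of a facet $F$, and let $a_F=\operatorname{area}(F)/(2\operatorname{vol}K)$. Then
$$\frac{\operatorname{vol}(K\cap(K-v))}{\operatorname{vol}K}\le\exp\Big(-\sum_Fa_F|\langle n_F,v\rangle|\Big). \tag{4}$$
To see this, replace $v$ by $tv$ on the left. The result is log-concave in $t$, by the Brunn–Minkowski inequality. Its right derivative at $0$ is $-\sum_Fa_F|\langle n_F,v\rangle|$, by Cauchy's projection formula.

**Proof (Theorem 14).** Fix a small $\eta>0$, and set
$$\Lambda=\sqrt{1+\log(2+h/d)},\qquad s=\eta^2/\Lambda,\qquad V=s^d,\qquad N=\lceil3^d/V\rceil,\qquad\delta=\eta/d .$$
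Since $\Lambda\le2\sqrt d$, we have $N\le d^d$ for large $d$. Let $X$ be uniform on $[0,1]^d$, and let $X'=X+\delta g$ with $g$ an independent standard Gaussian.

Take a tree of depth at most $h$ and a first light cell of positive probability. Up to its boundary, this cell meets $[0,1]^d$ in a polytope $K$ with at most $h+2d$ facets and volume at most $s^d$. By (3), $\alpha=\sum_Fa_F\ge c_0d/(2\eta^2)$.

Let $Z$ be standard normal. By (4) and Jensen's inequality,
$$\Pr[X'\in K\mid X\in K]\le\sum_F\frac{a_F}{\alpha}\,\mathbb E\,e^{-\delta \alpha|\langle n_F,g\rangle|}=\mathbb E\,e^{-\delta \alpha|Z|}\le\frac1{\delta \alpha}\le\frac{2\eta}{c_0}.$$
Also $\Pr[X'\notin[0,1]^d]\le d\delta=\eta$. Hence $\Pr[E_T]\le(1+2/c_0)\eta$. Draw $N$ pairs as in Lemma 15. Because $h\le2^d$ and $VN\ge3^d$, we have $\mathbb E\xi\to0$.

Put $R=s\sqrt d/20$ and $\rho=2\delta\sqrt d$. Delete every pair whose first point is within $R$ of another first point, and every pair with $\|x_i'-x_i\|>\rho$. A ball of radius $R$ has volume at most $(5R/\sqrt d)^d=(s/4)^d$. So the expected fraction deleted is at most
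$$2(3/4)^d+\Pr[\|g\|>2\sqrt d]=o(1).$$

For large $d$ we have $\rho\le R/2$. We thus obtain an $(R,\rho)$-configuration in which every tree of depth at most $h$ shelters at most a $(2+2/c_0)\eta$ fraction of the indices.

Choose $\eta$ so that this fraction is at most $\epsilon/4$. Apply Lemma 7 with $W=3$ and $r=R/5$. The support has at most $2N^2\le2d^{2d}$ points, and
$$\frac\rho r=\frac{200\Lambda}{\eta d}=O_\epsilon\Big(\frac{\sqrt{\log(2+h/d)}}d\Big).$$
This is the claimed radius. ∎
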